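# Polynomial Decision Lists for Circuits with Parity Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial decision list of degree $d$ evaluates a sequence of degree-$d$ polynomials over $\mathbb F_2$ and outputs the bit attached to the first nonzero one. Functions with such a list can be learned online, and hence under every distribution, in time $n^{O(d)}$. We construct these lists for circuits with parity gates, which are out of reach of polynomial threshold functions.

Our first result is that every $\mathrm{XOR}\circ\mathrm{AND}\circ\mathrm{XOR}$ circuit with $s$ AND gates, and every $s$-term DNF of parities, has a list of degree $O(\sqrt{n\log s})$. This is tight up to a constant factor. Consequently, polynomial-size depth-three arithmetic circuits over $\mathbb F_2$ can be learned in time $2^{\tilde O(\sqrt n)}$. To our knowledge, no distribution-free algorithm with running time $2^{o(n)}$ was known for them.

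For every constant depth, we learn circuits with $O(n)$ AND and OR gates and arbitrarily many parity gates in time $2^{n^{1-\Omega(1)}}$. We also learn all polynomial-size depth-three circuits over AND, OR and XOR in time $2^{(1-\Omega(1))n}$.

## 1 Introduction

This paper is about the following representation of Boolean functions.

**Definition 1.** A *polynomial decision list* (PDL) of degree $d$ is a sequence
$$(p_1,b_1),(p_2,b_2),\ldots,(p_h,b_h),b_{h+1},$$
where the *tests* $p_i\in\mathbb F_2[x_1,\ldots,x_n]$ have degree at most $d$ and $b_i\in\{0,1\}$. Its value on $x\in\{0,1\}^n$ is $b_i$ for the least $i$ with $p_i(x)=1$, and $b_{h+1}$ if there is no such $i$.

When the tests are literals, these are the ordinary decision lists of Rivest [22].

The usual way to learn a class of functions under arbitrary distributions is to represent its members as polynomial threshold functions (PTFs). Klivans and Servedio [16] used low-weight PTFs to learn ordinary decision lists from few examples. Podolskii and Proskurin [20] sharpened their construction to degree $d$ and weight $2^{O(n/d^2)}$ for $d=O((n/\log n)^{1/3})$, which matches a lower bound of Beigel [2]. Real polynomials also give learning time $2^{\tilde O(n^{1/3})}$ for DNFs [15] and subexponential time for constant-depth circuits with linearly many gates [7]. Recently Chen, Fatehpuria, Patel and Servedio [9] used them to learn polynomial-size depth-three circuits in time $2^{(1-\Omega(1))n}$.

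A single parity gate defeats this method. Indeed, any set of features over which all parities are threshold functions has size $2^{\Omega(n)}$ [11]. We show that decision lists can take over the role of PTFs for such circuits. The circuits may themselves be built from decision lists.

**Definition 2.** A *list circuit* has two kinds of gates, both of unbounded fan-in. A *parity gate* computes an affine function over $\mathbb F_2$. A *list gate* computes an ordinary decision list, with one input wire per test. The output gate is a list gate, and the other list gates are called *inner*. The *level* of an inner gate is the largest number of list gates on a path ending at that gate. The *size* of the circuit is the total number of gates and wires.

AND and OR are list gates, and negation is a parity gate. If a circuit ends with a parity gate, we add a trivial list gate on top.

Little is known about learning circuits with parity gates under arbitrary distributions. Hellerstein and Servedio [12], building on the work of Bshouty [6], learn polynomial-size $\mathrm{XOR}\circ\mathrm{AND}$ circuits in time $2^{\tilde O(\sqrt n)}$. Their argument needs the AND gates to read literals. For parities at the inputs, the known approach uses agnostic learning of parities and takes time $2^{O(n/\log n)}$. Kabanets et al. [14] obtain this bound for De Morgan formulas of size $n^{2-\Omega(1)}$ over parities. Servedio and Tan [23] obtain running times of the form $2^{n-o(n)}$ for constant-depth circuits with few parity gates. The quasi-polynomial algorithm of [8] applies to all of $\mathrm{AC}^0[\oplus]$, but it requires membership queries and the uniform distribution.

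#### Our results

First, we show that $\mathrm{XOR}\circ\mathrm{AND}\circ\mathrm{XOR}$ circuits with $s$ AND gates have PDLs of degree $O(\sqrt{n\log s})$ (Theorem 3). These are the $\Sigma\Pi\Sigma$ circuits over $\mathbb F_2$, viewed as Boolean functions. The same bound holds for DNFs of parities, and more generally for decision lists whose tests are such circuits with $s$ AND gates in total. For polynomial $s$, all these classes can therefore be learned online by a deterministic algorithm in time $2^{\tilde O(\sqrt n)}$. The time remains $2^{o(n)}$ for every $s=2^{o(n)}$. The degree bound is optimal up to a constant factor for all $n^2\le s\le 2^{n/2}$ (Theorem 4).

The construction can be iterated. For every constant $k\ge2$, depth-$k$ circuits with $O(n)$ AND and OR gates and any number of parity gates can be learned in time $2^{\tilde O(n^{1-2^{1-k}})}$ (Theorem 5 and Corollary 3). Bun, Kothari and Thaler [7] proved a bound of this form, even for agnostic learning, for circuits with no parity gates.

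Finally, we learn polynomial-size $\mathrm{XOR}\circ\mathrm{AND}\circ\mathrm{XOR}\circ\mathrm{AND}$ circuits, and decision lists of such circuits, in time $2^{(1-\Omega(1))n}$ (Theorem 6). This extends the result of [9] to all depth-three circuits over AND, OR and XOR, though with a worse constant in the exponent.

#### Our techniques

To build a PDL it is enough to find, inside every nonempty set $S$ of inputs, a nonempty part that is selected by a low-degree polynomial and on which the function is constant. For $S=\{0,1\}^n$ such polynomials are known as certifying polynomials [17], or as annihilators in cryptanalysis [10, 5]. Kopparty and Srinivasan [17], following an idea of [1], construct them from Razborov's approximation [21] and a polynomial that vanishes on the errors of the approximation.

We keep this plan, but measure the error set by its Hilbert function, a tool brought into circuit complexity by Smolensky [24]. The new ingredient is Lemma 1. It shows that each factor of Razborov's approximator can be chosen to reduce the degree-$r$ Hilbert function of the error set by a factor $1-\Omega(r/n)$, *whatever the set $S$ is*. Since $S$ is arbitrary, we can repeat the argument on the inputs that are not yet classified. We can also apply it to the values taken by a layer of gates, which lets us handle larger depth.

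#### Organization

Section 2 collects the tools we need. In Section 3 we prove the upper and lower bounds for depth three, and in Section 4 we treat deeper circuits.

## 2 Preliminaries

All polynomials are multilinear and over $\mathbb F_2$, and $\log$ is the binary logarithm. For a set $S\subseteq\{0,1\}^n$ and a polynomial $p$ we write
$$S[p]=\{x\in S: p(x)=1\}.$$
Note that $S[p][q]=S[pq]$.

A *term of degree $\delta$* is the indicator function of the set of common zeros of any number of polynomials of degree at most $\delta$. Terms of degree 1 are called *affine terms*. They are exactly the ANDs of parity gates.

**Definition 3.** A polynomial $p$ *certifies* a function $f$ on $S$ if $S[p]$ is nonempty and $f$ is constant on $S[p]$.

**Claim 1.** (a) If $f$ agrees with a PDL of degree $d$ on a nonempty set $S$, then some polynomial of degree at most $d$ certifies $f$ on $S$.

(b) If $f$ is certified on every nonempty $S\subseteq\{0,1\}^n$ by some polynomial of degree at most $d$, then $f$ has a PDL of degree $d$.

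*Proof.* For (a), take the first test that is not identically zero on $S$, or the constant 1 if there is none.

For (b), let $S_1=\{0,1\}^n$. While $S_i$ is nonempty, let $p_i$ certify $f$ on $S_i$, let $b_i$ be the value of $f$ on $S_i[p_i]$, and put $S_{i+1}=S_i\setminus S_i[p_i]$. The sets strictly decrease, and the resulting list computes $f$. ∎

**Definition 4.** Let $V_r(S)$ be the space of functions $S\to\mathbb F_2$ given by polynomials of degree at most $r$. The *Hilbert function* of $S$ is $h_r(S)=\dim V_r(S)$.

Let $\phi_r(x)$ be the vector of values at $x$ of all monomials of degree at most $r$. Then $h_r(S)$ is the rank of $\{\phi_r(x):x\in S\}$. Hence $h_r$ is monotone, subadditive under unions, and positive on nonempty sets. For $E\subseteq S$ the restriction map $V_r(S)\to V_r(E)$ is onto, so
$$\dim\{p\in V_r(S): p\text{ vanishes on }E\}=h_r(S)-h_r(E).\tag{1}$$

The next claim follows from the well-known description of the Hilbert function by standard monomials (see, e.g., [19]).

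**Claim 2.** For every $S\subseteq\{0,1\}^n$ and $1\le r\le n$ we have $h_{r-1}(S)\ge\frac r{n+1}h_r(S)$.

*Proof.* Write $x_A=\prod_{i\in A}x_i$. Put $B<A$ if $|B|<|A|$, or if $|B|=|A|$ and the largest element of the symmetric difference lies in $A$. Call $A$ *standard* if, as a function on $S$, the monomial $x_A$ is not a linear combination of monomials $x_B$ with $B<A$. The standard sets of size at most $j$ give a basis of $V_j(S)$.

If $B<A$ and $i\notin A$, then $B\cup\{i\}<A\cup\{i\}$. Multiplying a linear relation by $x_i$ therefore shows that if $A$ is not standard, neither is $A\cup\{i\}$. Thus all subsets of a standard set are standard.

Let $a_j$ be the number of standard sets of size $j$. Counting inclusions between standard sets of sizes $r-1$ and $r$ gives $ra_r\le(n-r+1)a_{r-1}$. Since $a_{r-1}\le h_{r-1}(S)$, we get
$$h_r(S)=h_{r-1}(S)+a_r\le\frac{n+1}{r}\,h_{r-1}(S).\qquad∎$$

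We use the online mistake-bound model of learning. The learner receives an arbitrary sequence of inputs, predicts the value of the target function on each, and is then told the correct value. We say that a class is *learnable in time $T$* if the mistake bound multiplied by the time per example is at most $T$. A standard conversion [18] then gives a PAC learner for every distribution, with error $\varepsilon$ and running time $T\cdot\mathrm{poly}(n,1/\varepsilon)$.

In the feature space given by $\phi_d$, a PDL is a nested difference of linear subspaces. The following theorem is thus an instance of the method of Helmbold, Sloan and Warmuth [13]. A proof is included in Appendix A.

**Theorem 1.** Let $M=\sum_{j\le d}\binom nj$. There is a deterministic online algorithm that learns PDLs of degree $d$, of any length, with at most $M(M+1)$ mistakes and time $M^3\,\mathrm{poly}(n)$ per example.

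## 3 Circuits of depth three

### 3.1 Upper bound

We first recall why the known arguments do not suffice. When the AND gates read literals, many wide gates must share a variable, and one can branch on that variable [6, 12]. With parities at the inputs, wide gates need not share any linear form.

Razborov's approximation is not affected by the parities. It replaces a gate by a polynomial of degree $w$ that errs on at most a $2^{-w}$ fraction of the inputs. But if we then ask a polynomial of degree $r$ to vanish on the errors and count one constraint per error, we need $2^{n-w}<\sum_{j\le r}\binom nj$. This forces $r+w=\Omega(n)$.

By (1), the number of *independent* constraints is the Hilbert function of the error set. On the whole cube it is easy to estimate, because the errors lie in a subspace of large codimension. For a general set $S$ the codimension says nothing, as $S$ may be concentrated in that subspace. The next lemma avoids any reference to codimension.

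For integers $1\le\delta\le r\le n$ put
$$\rho=\left(\frac{r-\delta+1}{n+1}\right)^{\delta}.\tag{2}$$
Applying Claim 2 $\delta$ times gives $h_{r-\delta}(E)\ge\rho\,h_r(E)$ for every $E\subseteq\{0,1\}^n$.

**Lemma 1.** Let $T$ be a term of degree $\delta$ and let $S\subseteq\{0,1\}^n$. For every integer $w\ge0$ there is a polynomial $\tilde T$ of degree at most $\delta w$ such that
$$h_r\big(\{x\in S:\tilde T(x)\ne T(x)\}\big)\le(1-\rho/2)^w\,h_r(S).$$

*Proof.* Let $T$ be the indicator of $g_1=\dots=g_t=0$, where $\deg g_j\le\delta$, and let $G$ be the linear span of $g_1,\ldots,g_t$. We first show that for every $E\subseteq T^{-1}(0)$ there is $u\in G$ with
$$h_r(E\setminus E[u])\le(1-\rho/2)\,h_r(E).\tag{3}$$

Choose $B\subseteq E$ of size $h_{r-\delta}(E)$ such that the vectors $\phi_{r-\delta}(b)$, $b\in B$, are linearly independent. Then for each $b\in B$ there is a polynomial $q_b$ of degree at most $r-\delta$ that equals 1 at $b$ and 0 on the rest of $B$.

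At each point of $B$ some $g_j$ equals 1, so a uniformly random $u\in G$ equals 1 there with probability $1/2$. Fix $u\in G$ with $|B[u]|\ge|B|/2$, and consider the polynomials $uq_b$ for $b\in B[u]$. They have degree at most $r$ and vanish on $E\setminus E[u]$. They are linearly independent in $V_r(E)$, since their restrictions to $B$ are indicators of distinct points. By (1),
$$h_r(E)-h_r(E\setminus E[u])\ge|B[u]|\ge\tfrac12h_{r-\delta}(E)\ge\tfrac\rho2h_r(E),$$
which proves (3).

Now let $E_0=S\cap T^{-1}(0)$. For $j=1,\ldots,w$, choose $u_j\in G$ by applying (3) to $E_{j-1}$, and put $E_j=E_{j-1}\setminus E_{j-1}[u_j]$. Define
$$\tilde T=\prod_{j=1}^w(1+u_j).$$
If $T(x)=1$, then all $u_j(x)=0$ and so $\tilde T(x)=1$. If $x\in E_0$, then $\tilde T(x)=1$ exactly when $x\in E_w$. Hence the error set is $E_w$, and $h_r(E_w)\le(1-\rho/2)^wh_r(S)$. ∎

We can now remove the errors of many terms with one polynomial.

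**Theorem 2.** Let $T_1,\ldots,T_s$ be terms of degree $\delta$, let $\delta\le r\le n$, and let $w$ be an integer with $\rho w\ge2\ln(2s)$, where $\rho$ is given by (2). For every nonempty $S\subseteq\{0,1\}^n$ there is a polynomial $p$ of degree at most $r$ such that $S[p]$ is nonempty and every $T_i$ agrees on $S[p]$ with a polynomial of degree at most $\delta w$.

*Proof.* Take $\tilde T_1,\ldots,\tilde T_s$ from Lemma 1, and let $E\subseteq S$ be the union of their error sets. By subadditivity,
$$h_r(E)\le s\,e^{-\rho w/2}\,h_r(S)\le\tfrac12h_r(S)<h_r(S).$$
By (1), some polynomial $p$ of degree at most $r$ vanishes on $E$ but not on all of $S$. Then $S[p]$ is nonempty and disjoint from $E$, so $T_i=\tilde T_i$ on $S[p]$ for all $i$. ∎

**Corollary 1.** For $s$ affine terms, the conclusion of Theorem 2 holds for all positive integers $r,w$ with $rw\ge2(n+1)\ln(2s)$.

*Proof.* For $r\le n$ this is the case $\delta=1$ of the theorem. For $r>n$, let $p$ be the indicator of one point of $S$. ∎

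**Theorem 3.** Let $T_1,\ldots,T_s$ be affine terms on $\{0,1\}^n$. Let $f$ be computed by a decision list, of any length, in which each test is a sum modulo 2 of some of the $T_i$ and an affine function. Then $f$ has a PDL of degree
$$2\left\lceil\sqrt{2(n+1)\ln(2s)}\right\rceil.$$

*Proof.* Put $r=w=\lceil\sqrt{2(n+1)\ln(2s)}\rceil$ and let $S$ be any nonempty set. Take $p$ from Corollary 1. On $S[p]$ every test agrees with a polynomial of degree at most $w$. By Claim 1(a), some $q$ of degree at most $w$ certifies $f$ on $S[p]$. Then $pq$ certifies $f$ on $S$ and has degree at most $r+w$. The theorem follows from Claim 1(b). ∎

A list with a single test gives $\mathrm{XOR}\circ\mathrm{AND}\circ\mathrm{XOR}$ circuits. A list whose tests are single terms gives DNFs and CNFs of parities. The theorem also covers $\mathrm{OR}\circ\mathrm{XOR}\circ\mathrm{AND}\circ\mathrm{XOR}$ circuits with $s$ AND gates.

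**Corollary 2.** For $s\ge2$, the functions in Theorem 3 are deterministically learnable in time $n^{O(\sqrt{n\log s})}$. If $s=2^{o(n)}$, they are learnable in time $2^{o(n)}$.

*Proof.* Apply Theorem 1 with the degree $d$ from Theorem 3. We always have $M\le(n+1)^d$, and $M=2^{o(n)}$ when $d=o(n)$. ∎

### 3.2 Lower bound

Theorem 3 is tight already for monotone DNFs. So, in the worst case, the two layers of parity gates cost only a constant factor in the degree. The hard function takes opposite constant values on two Hamming balls.

**Theorem 4.** For $n^2\le s\le2^{n/2}$ there is a monotone DNF with at most $s$ terms that requires PDLs of degree at least $d=\lfloor\sqrt{(n\ln s)/8}\rfloor$.

*Proof.* We may assume $d\ge1$. Note that $d\le n/4$. Let $f$ be the OR of $s$ independent terms, each of which is the AND of a uniformly random set of $d$ variables. Then $f=0$ on the Hamming ball of radius $d-1$ around $0^n$.

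If $x$ has at most $d$ zeros, a random term accepts it with probability at least
$$\binom{n-d}{d}\Big/\binom nd\ge\left(1-\frac{2d}n\right)^d\ge e^{-4d^2/n}\ge s^{-1/2}.$$
Hence $f(x)=0$ with probability at most $e^{-\sqrt s}\le e^{-n}$. By the union bound, we can fix $f$ so that $f=1$ on the Hamming ball of radius $d$ around $1^n$.

A nonzero polynomial of degree at most $d-1$ takes the value 1 in every Hamming ball of radius $d-1$. To see this, shift the center of the ball to $0^n$, take a monomial $x_A$ of least degree in the shifted polynomial, and evaluate at the indicator vector of $A$. Thus no polynomial of degree at most $d-1$ certifies $f$ on $\{0,1\}^n$, and Claim 1(a) gives the bound. ∎

## 4 Circuits of larger depth

In this section we apply Theorem 2 to deeper circuits in two ways. If there are few inner gates, we treat their values as new variables. If there are polynomially many and the lowest ones read literals, we first reduce their degree by a random restriction.

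### 4.1 Circuits with few list gates

**Theorem 5.** Let $D\ge1$. Let $f$ be computed by a list circuit of size $s\ge2$ whose inner gates have level at most $D$. Let $m$ be the number of inner gates of level less than $D$. Then $f$ has a PDL of degree
$$O\!\left(2^D\sqrt n\,(n+m)^{1/2-2^{-D}}\log s\right).$$

The gates of level $D$ and the parity gates enter this bound only through $\log s$.

*Proof.* Put $a=2(n+1)\ln(2s)$ and $b=2(n+m+1)\ln(2s)$. Let $r_1,w_1,\ldots,r_D,w_D$ be positive integers, to be chosen later, such that
$$r_1w_1\ge a,\qquad r_iw_i\ge b\quad(2\le i\le D).\tag{4}$$
Write $W_i=w_1\cdots w_i$ and $W_0=1$.

Fix a nonempty set $S_0\subseteq\{0,1\}^n$. For $i=1,\ldots,D$ we construct a polynomial $p_i$ with the following properties, where $S_i=S_{i-1}[p_i]$.

1. The degree of $p_i$ is at most $r_iW_{i-1}$, and $S_i$ is nonempty.
2. Every inner gate of level at most $i$ agrees on $S_i$ with a polynomial of degree at most $W_i$.

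Suppose that $S_{i-1}$ has been constructed. Let $y(x)$ consist of $x$ and the values on $x$ of all inner gates of level less than $i$. This vector has $n$ coordinates if $i=1$, and at most $n+m$ otherwise. By induction, $y$ agrees on $S_{i-1}$ with a tuple $\tilde y$ of polynomials of degree at most $W_{i-1}$.

Every input of a gate of level $i$ is an affine function of $y$. So the event that this gate stops at a given test, or reaches its default value, is an affine term in $y$. These events are disjoint, and the gate is the sum of those that give output 1. Altogether the gates of level $i$ involve at most $s$ affine terms.

By (4), we can apply Corollary 1 to these terms and the set $y(S_{i-1})$, with parameters $r_i,w_i$. Let $\hat p$ be the resulting polynomial, and put $p_i(x)=\hat p(\tilde y(x))$. On $S_{i-1}$ we have $p_i(x)=\hat p(y(x))$, which gives property 1. On $S_i$ every gate of level $i$ agrees with a polynomial of degree at most $w_i$ in $y$. Substituting $\tilde y$ gives property 2 for these gates, and the lower gates inherit it from $S_{i-1}$.

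On $S_D$ all inputs of the output gate agree with polynomials of degree at most $W_D$. By Claim 1(a), some $q$ of degree at most $W_D$ certifies $f$ on $S_D$. Then $p_1\cdots p_Dq$ certifies $f$ on $S_0$. By Claim 1(b), $f$ has a PDL of degree
$$\sum_{i=1}^Dr_iW_{i-1}+W_D.\tag{5}$$

It remains to choose the parameters. Let $\Delta=a^{1/2}b^{1/2-2^{-D}}$. Every function has a PDL of degree $n$, so we may assume $\Delta<n<a$. Consider first the real values
$$r_1=\Delta,\qquad w_1=a/\Delta,\qquad w_i=b^{2^{i-1-D}},\quad r_i=b/w_i\quad(2\le i\le D).$$
All of them are at least 1, and they satisfy (4). Since $a/\Delta=\Delta\,b^{2^{1-D}-1}$, we have $W_i=\Delta\,b^{2^{i-D}-1}$ for $i\ge1$. Hence every summand in (5) equals $\Delta$.

Rounding up preserves (4) and at most doubles each parameter. After rounding, (5) is at most
$$(2+4+\dots+2^D+2^D)\Delta\le3\cdot2^D\Delta,$$
which is the claimed bound. ∎

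**Corollary 3.** For every constant $k\ge2$, depth-$k$ circuits with $O(n)$ AND and OR gates and any number of parity gates are deterministically learnable in time $2^{O(n^{1-2^{1-k}}\log^2n)}$.

*Proof.* Each AND or OR gate reads affine functions of the $O(n)$ variables and AND/OR gates. It checks whether a system of linear equations in these values holds, so we may keep only $O(n)$ of its inputs. Computing each remaining affine function by a single parity gate makes the size polynomial. The inner gates have level at most $k-1$. Now apply Theorem 5 with $D=k-1$ and $m=O(n)$, and then Theorem 1. ∎

### 4.2 Circuits of polynomial size

Call a list circuit *two-layered* if its inner gates can be split into lower and upper gates as follows. The lower gates read literals. The upper gates read affine functions of the variables and the lower gates. There is no restriction on the inputs of the output gate.

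Every depth-three circuit over AND, OR and XOR is two-layered. So is every decision list of $\mathrm{XOR}\circ\mathrm{AND}\circ\mathrm{XOR}\circ\mathrm{AND}$ circuits.

**Theorem 6.** For every integer $\gamma\ge1$ there is $c_\gamma=2^{-O(\gamma)}$ such that two-layered list circuits of size at most $n^\gamma$ are learnable in time $O(2^{(1-c_\gamma)n})$. The algorithm is randomized and succeeds with probability $1-2^{-\Omega(n)}$.

As in [23, 9], we run a separate learner on each subcube of a random partition. On each subcube we use Theorem 2 where [9] uses real approximating polynomials.

An *$\alpha$-random restriction* independently leaves each variable live with probability $\alpha$, and otherwise gives it a uniformly random value. A conjunction of literals *survives* if none of its literals is set to false. The next lemma is a version of the width reduction in [9].

**Lemma 2.** Fix $s$ conjunctions of literals, positive integers $\delta,t$, and $0<\alpha\le1/2$. With probability at least $1-(s(2\alpha)^\delta)^t$ over an $\alpha$-random restriction, there is a set $Y$ of at most $(t-1)\delta$ live variables such that every surviving conjunction has fewer than $\delta$ live variables outside $Y$.

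*Proof.* Start with $Y=\emptyset$. While some surviving conjunction has at least $\delta$ live variables outside $Y$, add $\delta$ of them to $Y$. If this continues for $t$ steps, then some $t$ conjunctions, not necessarily distinct, all survive and together contain at least $t\delta$ live variables.

Fix a $t$-tuple of conjunctions. For each variable $v$ occurring in it, choose one literal of $v$ that occurs in it. Let $Z_v$ be $1/(2\alpha)$ if $v$ is live, 1 if this literal is set to true, and 0 otherwise. The $Z_v$ are independent, and $\mathbb E Z_v=\frac12+\frac{1-\alpha}2\le1$. The event above implies $\prod_vZ_v\ge(2\alpha)^{-t\delta}$. By Markov's inequality it has probability at most $(2\alpha)^{t\delta}$. A union bound over the $s^t$ tuples completes the proof. ∎

*Proof of Theorem 6.* Assume that $n$ is large, and put
$$s=n^\gamma,\qquad\varepsilon=2^{-8},\qquad\alpha=2^{-19\gamma-8/\varepsilon-1},\qquad\delta=\left\lfloor\frac{\log n}{18}\right\rfloor,\qquad t=\left\lceil\frac{\varepsilon\alpha n}{2\delta}\right\rceil.$$
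As in the proof of Theorem 5, the lower gates are sums of conjunctions of literals, with at most $s$ conjunctions in total. Call a restriction *good* if it satisfies the conclusion of Lemma 2 for these conjunctions, and *bad* otherwise. Since $s\le2^{19\gamma\delta}$, a restriction is bad with probability at most $2^{-8\delta t/\varepsilon}\le2^{-4\alpha n}$.

The algorithm chooses the set $L$ of live variables once, at the start. Let $\ell=|L|$. By the Chernoff bound and Markov's inequality, both of the following hold with probability $1-2^{-\Omega(n)}$.

1. We have $\alpha n/2\le\ell\le2\alpha n$.
2. At most a $2^{-2\alpha n}\le2^{-\ell}$ fraction of the assignments to the variables outside $L$ give bad restrictions.

Fix such an $L$. We claim that under a good restriction the target $f$ has a PDL of degree $d=\lfloor3\varepsilon\ell\rfloor$ in the live variables.

The set $Y$ from Lemma 2 has size less than $\varepsilon\alpha n/2\le\varepsilon\ell$. Let $S\subseteq\{0,1\}^L$ be nonempty, and let $p_0$ be the indicator of an assignment to $Y$ that occurs in $S$. Then $\deg p_0\le\varepsilon\ell$. On $S[p_0]$ every lower gate agrees with a polynomial of degree at most $\delta$. So on this set the upper gates agree with sums of terms of degree $\delta$, with at most $s$ terms in total.

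Apply Theorem 2 to these terms and the set $S[p_0]$, in $\ell$ variables, with $r=\lceil\varepsilon\ell\rceil$. For large $n$, formula (2) gives
$$\rho\ge(\varepsilon/2)^\delta=2^{-9\delta}\ge n^{-1/2},$$
so we may take $w=\lceil2\sqrt n\ln(2s)\rceil$. Let $p$ be the resulting polynomial. On $S[p_0p]$ all inputs of the output gate agree with polynomials of degree at most $\delta w=o(\ell)$. By Claim 1(a), some $q$ of degree at most $\delta w$ certifies $f$ there. Thus $p_0pq$ certifies $f$ on $S$, and its degree is at most $\varepsilon\ell+r+\delta w\le d$. The claim follows from Claim 1(b).

For each assignment to the variables outside $L$, the learner runs a copy of the algorithm from Theorem 1 with degree $d$ in $\ell$ variables. A copy is created when it receives its first example. Here
$$M\le2^{H(3\varepsilon)\ell}\le2^{\ell/10},$$
where $H$ is the binary entropy function. If a copy makes more than $M(M+1)$ mistakes, it is replaced by a lookup table that memorizes examples. This can happen only for bad restrictions, and each table makes at most $2^\ell$ mistakes.

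The total number of mistakes is therefore at most $2^{n-\ell}(M(M+1)+2)$, and each example takes time $M^3\,\mathrm{poly}(n)$. The product of these two quantities is at most
$$2^{n-\ell/2}\,\mathrm{poly}(n)\le2^{n-\alpha n/4}\,\mathrm{poly}(n),$$
so we can take $c_\gamma=\alpha/5$. ∎

## 5 Discussion

Theorems 3 and 4 determine the worst-case PDL degree of $\Sigma\Pi\Sigma$ circuits over $\mathbb F_2$, but they do not rule out faster learning by other means. Boyle et al. [5] propose a subexponentially secure weak pseudorandom function computed by sparse polynomials over $\mathbb F_2$. If it is secure, then time $2^{n^{\Omega(1)}}$ is necessary.

Two restrictions in our results seem hard to remove. The first is the field. On $\{1,-1\}^n\subseteq\mathbb F_3^n$ a monomial is a parity, so sparse polynomials over $\mathbb F_3$ compute sums of parities modulo 3. These are conjectured to contain an exponentially secure weak pseudorandom function [4]. Under that conjecture, Corollary 2 has no analogue for arithmetic circuits over $\mathbb F_3$. The second is that the labels must be noiseless. Tolerating a constant rate of random noise in time $2^{\tilde O(\sqrt n)}$ would greatly improve the $2^{O(n/\log n)}$ algorithm for noisy parities [3].

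Several questions remain open. We do not obtain time $2^{o(n)}$ for all polynomial-size depth-three circuits, and the constant $c_\gamma$ in Theorem 6 is smaller than the $\Omega(1/\gamma)$ achieved in [9] without parity gates. We also do not know whether the exponent in Theorem 5 is optimal for $D\ge2$. Finally, Podolskii and Proskurin [20] show that the PTF bounds for decision lists improve sharply on the Hamming ball $\{0,1\}^n_{\le k}$. For $r\le k$ this ball has the same Hilbert function as the whole cube, so our argument gains nothing there. It would be interesting to determine the PDL degree of $\Sigma\Pi\Sigma$ circuits on Hamming balls.

## A Omitted proofs

*Proof of Theorem 1.* The algorithm maintains linear subspaces $U_1,\ldots,U_{M+1}$ of $\mathbb F_2^M$, all initially zero. On input $x$ it finds the least $j$ with $\phi_d(x)\notin U_j$ and predicts $j\bmod2$. After a mistake it replaces $U_j$ by the span of $U_j$ and $\phi_d(x)$. If there is no such $j$, it predicts 0 and makes no update. With bases kept in echelon form, each example takes time $M^3\,\mathrm{poly}(n)$.

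For the analysis, take a PDL of degree $d$ for the target $f$. Replace its default value by a last rule whose test is the constant 1, and delete every rule that is never the first to fire. Each remaining test equals 1 at some point where all earlier tests vanish. So the tests are linearly independent, and there are at most $M$ of them.

Split the list into at most $M+1$ consecutive blocks so that all rules in block $j$ output $j\bmod2$. The first block may be empty. Each test is a linear functional of $\phi_d(x)$. For $j\le M+1$, let $K_j\subseteq\mathbb F_2^M$ be the common kernel of the tests in the blocks with index at most $j$. Then $f(x)=j^*\bmod2$, where $j^*$ is the least index with $\phi_d(x)\notin K_{j^*}$. This index exists because some rule fires on every input.

We show that $U_j\subseteq K_j$ for all $j$ at all times. This holds initially. If it holds when $x$ arrives, then $\phi_d(x)\notin U_{j^*}$, so the algorithm finds an index $j\le j^*$. If its prediction is wrong, then $j<j^*$ and hence $\phi_d(x)\in K_j$. The update therefore preserves the inclusion.

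Every mistake increases $\sum_j\dim U_j$ by one, so there are at most $M(M+1)$ mistakes. ∎
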